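# Mixed and Level Set Criteria for Duality in Convex Programming: Counterexamples and Independence

Claude

*Autonomous unpublished manuscript*

Every infinite-dimensional Banach space is shown to be the algebraic direct sum of an operator range and a proper dense $F_\sigma$ subspace. It follows that Noll's stability criteria of completeness type and of descriptive type cannot be mixed, even for scalar programs on $\ell^2$. His criterion by vector-valued level sets is false for the range space $\ell^2(\mathfrak c)$ and independent of ZFC for the range space $\ell^2$. In three classical models of set theory we determine all separable order-complete Banach lattices for which it holds.

## 1. Introduction

This note examines how far the stability criteria of Noll [15] can be relaxed. In Banach spaces these criteria combine an algebraic constraint qualification with a hypothesis on the data, either of completeness type (CS-closed sets) or of descriptive type (analytic or weakly $\mathscr K$-analytic sets). Both functions in a program are required to be of the same type. We show that this requirement cannot be dropped.

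In every infinite-dimensional Banach space there is a qualified Fenchel program with a duality gap, in which a continuous linear functional is minimized over the intersection of a bounded CS-closed set and an $F_\sigma$ subspace (Theorems 4 and 5). The subspace cannot be replaced by a convex set that is $G_\delta$ or $\sigma$-compact. For Lagrange programs, on the other hand, a $\sigma$-compact subspace already produces a gap (Theorem 7). These results are proved in ZFC.

We then turn to [15, Theorem 8(4)], where the descriptive hypothesis concerns only the level sets of a vector-valued bifunction. That statement is false in general. For infinite-dimensional separable order-complete Banach lattices as range spaces, its validity depends on set theory. It holds for none of them under the continuum hypothesis, exactly for those lattice isomorphic to $c_0$ in the random model, and for all of them in the Silver model (Theorem 10).

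The criteria in question rest on the sandwich theorems of [12, 13, 14]. Their two types correspond to the closed graph theorems of De Wilde [3] and Schwartz [16]. For CS-closed sets and later criteria of completeness type see [7, 18]. Two algebraically complementary subspaces of a separable Banach space are known to be closed if both are operator ranges, and also if both are analytic. We know of no earlier treatment of the mixed case. The recent counterexample of Wachsmuth [17] depends on an incomplete space, whereas all our spaces are complete.

Two devices are borrowed. Recursion along a dominating family is familiar from the construction of Menger sets (cf. [2]). The passage from a discontinuous functional to a coloring of the Cantor set follows an idea of Larson and Zapletal [9].

## 2. Programs and Criteria

All spaces are real, and $E,Y,G$ are Banach spaces. A set $C$ is *CS-closed* if it contains the sum of every convergent series $\sum\lambda_nx_n$ with $x_n\in C$, $\lambda_n\ge0$, $\sum\lambda_n=1$. The image of the closed unit ball of a Banach space under a bounded operator is an example. A program is *stable* if its value equals that of its dual and the dual has an optimal solution. As in [15], programs of value $-\infty$ count as stable. We write $D(\cdot)$ for the effective domain.

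For convex $\phi:E\to\mathbb R\cup\{\infty\}$ and concave $\psi:E\to\mathbb R\cup\{-\infty\}$, the Fenchel program $(\mathrm P)_F$ and its dual have the values
$$v_F=\inf(\phi-\psi),\qquad w_F=\sup_{g\in E'}\big(\inf(g-\psi)+\inf(\phi-g)\big).$$
The constraint qualification is

$(\mathrm R)_F$ $\quad D(\phi)-D(\psi)$ is absorbing.

Consider the following hypotheses on a convex function.

(A) $E$ is separable, the domain is analytic, and the function has a finite Borel majorant on it.

(C) The domain is CS-closed, and the function has a finite Borel majorant on it.

(K) The lower level sets are weakly $\mathscr K$-analytic.

By [15, Theorem 5], $(\mathrm R)_F$ implies stability when $\phi$ and $-\psi$ satisfy the *same* one of these hypotheses. In (A) and (C) the two domains may be replaced by convex subsets with absorbing difference.

We need the Lagrange program $(\mathrm P)_L$ only for $G_+=\{0\}$. The constraint $\chi$ is then an affine map from a convex subset of $E$ into $G$, and its epigraph is its graph. The values are
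$$v_L=\inf\{\phi(x):\chi(x)=0\},\qquad w_L=\sup_{g\in G'}\ \inf_{x\in D(\chi)}\big(\phi(x)+g(\chi(x))\big),$$
and Rockafellar's condition reads

$(\mathrm R)_L$ $\quad\chi(D(\phi)\cap D(\chi))$ is absorbing.

It implies stability if both epigraphs are CS-closed, or if $E,G$ are separable and both epigraphs are Borel [15, Theorem 10].

Finally, let $F$ be an order-complete Banach lattice and $\Phi:E\times Y\to F\cup\{\infty\}$ a convex bifunction. The program $(\mathrm P)_B$ and its dual have the values
$$v_B=\inf_x\Phi(x,0),\qquad w_B=\sup_{f\in\mathscr L(Y,F)}\ \inf_{x,y}\big(\Phi(x,y)-f(y)\big).$$
With $p_Y$ denoting the projection onto $Y$, the qualification is

$(\mathrm R)_B$ $\quad p_Y(D(\Phi))$ is absorbing.

We put $\mathbb N=\{1,2,\dots\}$ and $\mathfrak c=2^{\aleph_0}$. For $h,d\in\mathbb N^{\mathbb N}$, the relation $h\le^*d$ means that $h(m)\le d(m)$ for all large $m$. The least size of a $\le^*$-cofinal family is an uncountable cardinal $\mathfrak d$. We fix such a family $(d_\alpha)_{\alpha<\mathfrak d}$, consisting of strictly increasing functions.

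## 3. An $F_\sigma$ Subspace of $c_0$

We approximate each vector of $c_0$ by finitely supported vectors and record each approximation by a marker placed beyond its support. The markers decay more slowly than the approximation errors, which allows them to be detected in linear combinations.

Let $\Gamma$ be the set of all sequences $\gamma=((q_m,k_m))_{m\in\mathbb N}$ in which $q_m\in c_0$ is finitely supported with rational entries, $k_m\in\mathbb N$, and
$$\|q_{m+1}-q_m\|_\infty\le4^{-m}.$$
This is a closed subset of a countable product of discrete spaces. There are only countably many initial segments $\gamma|m$. Assign distinct integers to them, so that the integer $n_\gamma(m)$ assigned to $\gamma|m$ exceeds $k_m$ and all elements of the support of $q_m$. Thus $n_\gamma(m)=n_\delta(m')$ if and only if $m=m'$ and $\gamma|m=\delta|m$.

With $e_n$ denoting the unit vectors, put
$$x_\gamma=\lim_m q_m,\qquad j_\gamma=\sum_m2^{-m}e_{n_\gamma(m)},\qquad s_\gamma=x_\gamma-j_\gamma,$$
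and let
$$S_0=\operatorname{span}\{s_\gamma:\gamma\in\Gamma\}.$$
The maps $\gamma\mapsto x_\gamma\in c_0$ and $\gamma\mapsto j_\gamma\in\ell^1$ are continuous, and $\|j_\gamma\|_1=1$. Choosing $\|q_m-x\|_\infty\le4^{-m}/2$ and $k_m=h(m)$, we see that
$$\text{for all }x\in c_0,\ h\in\mathbb N^{\mathbb N}\text{ there is }\gamma\in\Gamma\text{ with }x_\gamma=x,\ n_\gamma\ge h.\tag{1}$$

For $x\in c_0$, let $\nu_x(m)$ be the least $N\in\mathbb N$ such that $|x(n)|\le2\cdot4^{-m}$ for all $n\ge N$. We write $\nu_\gamma$ for $\nu_{x_\gamma}$. Since $\|x_\gamma-q_m\|_\infty\le2\cdot4^{-m}$, we have
$$\nu_\gamma\le n_\gamma.\tag{2}$$

**Lemma 1.** *$S_0$ is an $F_\sigma$ subset of $c_0$.*

*Proof.* For $l,k\in\mathbb N$, let $S_{l,k}$ consist of the sums $z=\sum_{i=1}^la_is_{\gamma_i}$ in which $1/k\le|a_i|\le k$ and the segments $\gamma_i|k$ are distinct. These sets cover $S_0\setminus\{0\}$. We show that each is closed.

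Let $m\ge k$ be so large that
$$\varepsilon_m=2^{-m}/k-2lk\,4^{-m}>0.$$
For $z$ as above put $N=\max_i n_{\gamma_i}(m)$. By (2), $|x_{\gamma_i}(N)|\le2\cdot4^{-m}$ for every $i$. Exactly one of the numbers $j_{\gamma_i}(N)$ is nonzero, and it equals $2^{-m}$. Hence $|z(N)|\ge\varepsilon_m$.

Now let $z_p=\sum_i a_i^ps_{\gamma_i^p}$ be a sequence in $S_{l,k}$ that converges in $c_0$. Its tails are uniformly small, so $\max_in_{\gamma_i^p}(m)$ is bounded in $p$. Therefore $\gamma_i^p|m$ takes only finitely many values. This holds for all large $m$, so along a subsequence all $\gamma_i^p$ and $a_i^p$ converge. Their limits represent $\lim z_p$ as an element of $S_{l,k}$. ∎

Define $J:\ell^1(\Gamma)\to\ell^1$ by $Jy=\sum_\gamma y(\gamma)j_\gamma$. For each $\delta\in\Gamma$,
$$2^m(Jy)(n_\delta(m))=\sum_{\gamma|m=\delta|m}y(\gamma)\longrightarrow y(\delta)\qquad(m\to\infty).\tag{3}$$
In particular, $J$ is injective. The next lemma says that when $Jy\in S_0$, finitely many points of the support of $y$ control all the others.

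**Lemma 2.** *Let $0\ne y\in\ell^1(\Gamma)$ and $Jy\in S_0$. Then there is a nonempty finite set $A\subseteq\operatorname{supp}y$ such that*
$$n_\delta\le^*\max_{\gamma\in A}\nu_\gamma\qquad\text{for every }\delta\in(\operatorname{supp}y)\setminus A.$$

*Proof.* Write $Jy=\sum a(\gamma)s_\gamma$, where $a$ has finite support $A_0$. Since $J$ is injective, $A_0\neq\emptyset$. We have
$$J(y+a)=\sum_{\gamma\in A_0}a(\gamma)x_\gamma.$$
Put $\mu=\max_{\gamma\in A_0}\nu_\gamma$. Whenever $n_\delta(m)\ge\mu(m)$, this identity gives
$$2^m\,|J(y+a)(n_\delta(m))|\le2\|a\|_1\,2^{-m}.$$
So (3) yields, for every $\delta\in\Gamma$,
$$(y+a)(\delta)\ne0\ \Longrightarrow\ n_\delta(m)<\mu(m)\text{ for all large }m.\tag{4}$$

Let $A=\{\gamma\in A_0:(y+a)(\gamma)=0\}$, a subset of $\operatorname{supp}y$. For $\gamma\in A_0\setminus A$, (2) and (4) give $\nu_\gamma(m)<\mu(m)$ for all large $m$. The maximum defining $\mu(m)$ is therefore eventually attained in $A$. Thus $A\ne\emptyset$, and $\mu$ eventually agrees with $\max_{\gamma\in A}\nu_\gamma$. Finally, each $\delta\in(\operatorname{supp}y)\setminus A$ has $(y+a)(\delta)\ne0$, so (4) applies to it. ∎

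It follows that $S_0\ne c_0$. Indeed, let $y$ have infinite support contained in $\{\gamma:x_\gamma=0\}$. On this set $\nu_\gamma\equiv1$ and $n_\gamma\ge2$, so Lemma 2 shows that $Jy\notin S_0$.

## 4. Direct Decompositions

**Proposition 3.** *There is a nonempty set $\Delta\subseteq\Gamma$ such that $c_0$ is the algebraic direct sum of $J\ell^1(\Delta)$ and $S_0$.*

*Proof.* The sets
$$X_\alpha=\{x\in c_0:\nu_x\le^*d_\alpha\},\qquad\alpha<\mathfrak d,$$
cover $c_0$. For each $\alpha$ there are fewer than $\mathfrak d$ pointwise maxima of finitely many $d_\beta$ with $\beta\le\alpha$. Choose $h_\alpha\in\mathbb N^{\mathbb N}$ which is not $\le^*$ any of these maxima.

We define sets $\Delta_\alpha\subseteq\Gamma$ recursively. Put
$$\Delta_{<\alpha}=\bigcup_{\beta<\alpha}\Delta_\beta,\qquad V_\alpha=S_0+J\ell^1(\Delta_{<\alpha}).$$
Let $H_\alpha$ be a maximal subset of $X_\alpha$ that is linearly independent modulo $V_\alpha$. For each $x\in H_\alpha$, use (1) to pick one $\gamma$ with $x_\gamma=x$ and $n_\gamma\ge h_\alpha$. These points $\gamma$ form $\Delta_\alpha$. Let $\Delta=\bigcup_\alpha\Delta_\alpha$.

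Since $x_\gamma=s_\gamma+j_\gamma$, we have $H_\alpha\subseteq V_{\alpha+1}$. Hence the sets $\Delta_\alpha$ are disjoint, and $X_\alpha\subseteq V_{\alpha+1}$ by maximality. Thus $c_0=J\ell^1(\Delta)+S_0$, and $\Delta\neq\emptyset$ because $S_0\ne c_0$.

Suppose that $0\ne y\in\ell^1(\Delta)$ and $Jy\in S_0$. Take $A$ from Lemma 2, and let $\alpha$ be the largest index with $A\cap\Delta_\alpha\ne\emptyset$. If $\delta\in(\operatorname{supp}y)\setminus A$ belongs to $\Delta_\xi$, then
$$h_\xi\le n_\delta\le^*\max_{\gamma\in A}\nu_\gamma\le^*\max\{d_\beta:A\cap\Delta_\beta\ne\emptyset\}.$$
By the choice of $h_\xi$, this forces $\xi<\alpha$. So $y$ is supported by $\Delta_{<\alpha}\cup(A\cap\Delta_\alpha)$. Modulo $V_\alpha$ we obtain
$$0\equiv Jy\equiv\sum_{\gamma\in A\cap\Delta_\alpha}y(\gamma)j_\gamma\equiv\sum_{\gamma\in A\cap\Delta_\alpha}y(\gamma)x_\gamma .$$
The last sum is a nontrivial finite linear combination of distinct elements of $H_\alpha$, a contradiction. ∎

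**Theorem 4.** *Let $E$ be an infinite-dimensional Banach space. There are an injective bounded operator $T:\ell^1(\Delta)\to E$ and a proper dense $F_\sigma$ subspace $S$ of $E$ such that, algebraically,*
$$E=T\ell^1(\Delta)\oplus S.$$

*Proof.* We first recall why the inclusion $\ell^1\to c_0$ factors through $E$. By the Josefson–Nissenzweig theorem [4, Chapter XII], $E'$ contains a weak\* null sequence $(g_k)$ of unit vectors. Suppose biorthogonal pairs $(u_i,f_i)$, $i<n$, have been chosen, and let $P=\sum_{i<n}f_i(\cdot)u_i$. Then $\|g_k\circ P\|\to0$.

The norm of $g_k$ on $\ker P$ is its distance from $W=\operatorname{span}\{f_i:i<n\}$. The lower limit of these distances is at least $1/2$. Indeed, suppose $\|g_k-w_k\|\le r$ along a subsequence, with $w_k\in W$. We may assume $w_k\to w$. Weak\* lower semicontinuity of the norm gives $\|w\|\le r$, whence $1\le2r$.

We may therefore choose $k\ge n$ and $u_n\in\ker P$ with
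$$\|g_k\circ P\|\le1/n,\qquad\|u_n\|\le3,\qquad g_k(u_n)=1,$$
and put $f_n=g_k-g_k\circ P$. The resulting system is biorthogonal, and $(f_n)$ is weak\* null. Define $I:\ell^1\to E$ by $Ie_n=u_n$, and $\Pi:E\to c_0$ by $\Pi x=(f_n(x))_n$. Then $\Pi I$ is the inclusion.

Put $T=IJ$ on $\ell^1(\Delta)$, and $S=\Pi^{-1}(S_0)$. By Lemma 1, $S$ is $F_\sigma$. For $x\in E$ we have $x-Ty\in S$ if and only if $\Pi x-Jy\in S_0$. By Proposition 3 and the injectivity of $J$, this holds for exactly one $y\in\ell^1(\Delta)$. So $T$ is injective, the decomposition holds, and $S\ne E$.

Given $x\in E$, choose $\gamma\in\Gamma$ with $x_\gamma=\Pi x$. Then $x-Ij_\gamma\in S$, so $\operatorname{dist}(x,S)\le3$. Since this holds for all $x$ and $S$ is a subspace, $S$ is dense. ∎

## 5. Mixed Criteria for $(\mathrm P)_F$

**Theorem 5.** *Let $E$ be an infinite-dimensional Banach space. There are a bounded symmetric CS-closed set $C$, an $F_\sigma$ subspace $S$, and $f\in E'$ such that the functions*
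$$\phi=f\ \text{ on }D(\phi)=C,\qquad\psi=0\ \text{ on }D(\psi)=S$$
*satisfy $(\mathrm R)_F$, while $v_F=0$ and $w_F=-1$. Here $\phi$ satisfies* (C). *If $E$ is separable, $-\psi$ satisfies both* (A) *and* (K).

*Proof.* Take $T,S$ from Theorem 4, and let $C$ be the image under $T$ of the closed unit ball. Choose $f\in E'$ with $\inf_Cf=-1$. The decomposition shows that $C-S$ is absorbing and that $C\cap S=\{0\}$. Hence $v_F=0$.

Since $S$ is dense, $\inf_Sg=-\infty$ for every nonzero $g\in E'$. So only $g=0$ contributes to the dual, and $w_F=\inf_Cf=-1$. The last assertion holds because Borel subsets of a separable Banach space are analytic, hence weakly $\mathscr K$-analytic. ∎

The Borel class in Theorem 5 is the lowest possible, since convex $G_\delta$ sets in Banach spaces are CS-closed [5]. Nor can the closed sets making up $S$ be taken compact.

**Proposition 6.** *Suppose $(\mathrm R)_F$ holds, $\phi$ satisfies* (C), *and $D(\psi)$ is contained in a $\sigma$-compact set. Then $(\mathrm P)_F$ is stable.*

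*Proof.* Write $C=D(\phi)$ and $D=D(\psi)$. After a translation, $0\in C\cap D$. Let $B$ be the unit ball, put $C_n=C\cap nB$, and cover $D$ by increasing compact sets $K_n$. By Baire's theorem, the closure of some $C_n-K_n$ contains a ball $x_0+2rB$.

Let $P$ be the convex hull of a finite $r/2$-net of $-K_n-x_0$. Then
$$2rB\subseteq C_n+P+rB.$$
By iteration, each point of $rB$ has the form $\sum_{i\ge1}2^{-i}(c_i+p_i)$ with $c_i\in C_n$ and $p_i\in P$. As $C$ is CS-closed, $rB\subseteq C+P$.

Applying $(\mathrm R)_F$ to the vertices of $P$, we find $\lambda>0$ and a polytope $D_0$ with $0\in D_0\subseteq D$ and $P\subseteq\lambda(C-D_0)$. Thus
$$rB\subseteq(1+\lambda)(C-D_0).$$
The set $D_0$ is CS-closed, and $-\psi$ is bounded above on it by convexity. So [15, Theorem 5(3)] applies to $C$ and $D_0$. ∎

*Remark.* For separable $E$, the set $C$ in Theorem 5 cannot be analytic, by criterion (A). In particular $\Delta$ is uncountable.

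## 6. Mixed Criteria for $(\mathrm P)_L$

The Lagrange analogue of Proposition 6 is false.

**Theorem 7.** *Let $E$ be an infinite-dimensional Banach space, $G=\ell^2$, and $G_+=\{0\}$. There is a program $(\mathrm P)_L$ satisfying $(\mathrm R)_L$, in which $\phi$ has $\sigma$-compact epigraph and $\chi$ has CS-closed epigraph, such that $v_L=0$ and $w_L\le-1$.*

*Proof.* Let $K\subseteq\Gamma$ be the Cantor set given by $q_m=0$ and $k_m\in\{1,2\}$ for all $m$. With $I$ as in the proof of Theorem 4, the operator $U=IJ:\ell^1(K)\to E$ is injective. Let $N$ be the space of finitely supported elements of $\ell^1(K)$. Then $U(N)$ is spanned by the compact set $\{Ij_\gamma:\gamma\in K\}$, so it is $\sigma$-compact.

Let $Q:\ell^1(K)\to\ell^2$ be a bounded operator sending the unit vectors bijectively onto a normalized Hamel basis. It maps the proper subspace $N$ bijectively onto $\ell^2$. Hence $\ker Q$ contains a vector $y_0$ of norm one. Choose $f\in E'$ with $f(Uy_0)=-1$, and define
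$$\phi=f\ \text{ on }U(N),\qquad\chi(Uy)=Qy\ \text{ for }\|y\|_1\le1,$$
with value $\infty$ elsewhere. The epigraphs are as required. The bijectivity of $Q$ on $N$ gives $(\mathrm R)_L$ and $v_L=0$. Since the unit ball of $N$ is dense in that of $\ell^1(K)$, every $g\in G'$ satisfies
$$\inf_{y\in N,\ \|y\|_1\le1}\big(f(Uy)+g(Qy)\big)\le f(Uy_0)+g(Qy_0)=-1.\qquad∎$$

## 7. Level Set Criteria for $(\mathrm P)_B$

Say that an order-complete Banach lattice $F$ has the *level set property* if, for all Banach spaces $E,Y$, the program $(\mathrm P)_B$ is stable whenever $(\mathrm R)_B$ holds and all sets $\{\Phi\le z\}$, $z\in F$, are weakly $\mathscr K$-analytic. According to [15, Theorem 8(4)], every weakly $\mathscr K$-analytic $F$ would have this property. However, the proof given there considers vector level sets, while the sandwich theorem it invokes requires the level sets of the compositions with positive functionals.

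Let $\operatorname{cf}(F)$ be the least number of principal ideals needed to cover $F$. Call a subset of $\{-1,1\}^{\mathbb N}$ *independent* if no two of its points differ in exactly one coordinate. Let $\kappa$ be the least number of independent Borel sets covering $\{-1,1\}^{\mathbb N}$. This is the Borel chromatic number $\chi_B(G_1)$ of [6]. Independent Borel sets are null, so
$$\kappa\ge\operatorname{cov}(\mathcal N)\ge\aleph_1,$$
where $\operatorname{cov}(\mathcal N)$ is the least number of null sets covering the space [6, Section 1].

**Proposition 8.** *If $\operatorname{cf}(F)<\kappa$, then $F$ has the level set property. In particular, this holds if $F$ has an order-unit.*

*Proof.* We may assume $v_B\in F$. The algebraic part of [15, Theorem 8], which is a consequence of the Hahn–Banach theorem, gives a linear map $f:Y\to F$ with
$$f(y)\le\Phi(x,y)-v_B\qquad\text{for all }x,y.\tag{5}$$
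If $f$ is continuous, it is a dual solution with value $v_B$. By uniform boundedness, it suffices to show that $g\circ f$ is continuous for each positive $g\in F'$.

Suppose this fails for some $g$. Choose $y_n\in Y$ with $\|y_n\|\le2^{-n}$ and $g(f(y_n))\ge n$. Put $\sigma(t)=\sum t_ny_n$ for $t\in\{-1,1\}^{\mathbb N}$.

Let $\tau=\max(\operatorname{cf}(F),\aleph_0)<\kappa$, and take a set $Z$ of size at most $\tau$ which is cofinal in the order of $F$. By $(\mathrm R)_B$, the sets
$$A=k\,p_Y(\{\Phi\le z\}),\qquad k\in\mathbb N,\ z\in Z,$$
cover $Y$. They are weakly $\mathscr K$-analytic, and $g\circ f$ is bounded above on each of them by (5). The set $\sigma^{-1}(A)$ is the projection of a closed subset of $\{-1,1\}^{\mathbb N}\times(A,\text{weak})$. It is therefore $\mathscr K$-analytic and metrizable, hence analytic.

The analytic sets $\sigma^{-1}(A)\cap\sigma^{-1}(-A')$, with $A,A'$ as above, cover $\{-1,1\}^{\mathbb N}$. On each of them $|g\circ f\circ\sigma|$ is bounded by some integer $c$. Changing a coordinate $n>c$ changes $g\circ f\circ\sigma$ by more than $2c$. Splitting the set according to the first $c$ coordinates therefore gives finitely many independent analytic sets. By the first reflection theorem [8, 35.10], each is contained in an independent Borel set. Thus $\kappa\le\tau$, a contradiction. ∎

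**Proposition 9.** *Suppose $F$ contains a set of cardinality $\mathfrak c$ whose intersection with every order interval is countable. Then there is a sublinear map $\Phi:\ell^2\to F$ with $\sigma$-compact level sets which, as a bifunction with $E=\{0\}$ and $Y=\ell^2$, has $v_B=0$ and $w_B=-\infty$. In particular, $F$ fails the level set property.*

*Proof.* Taking moduli and rescaling, we obtain a family $(z_\alpha)_{\alpha<\mathfrak c}$ of positive vectors of norm at most one such that each principal ideal contains $z_\alpha$ for only countably many $\alpha$.

Let $(b_\alpha)_{\alpha<\mathfrak c}$ be a normalized Hamel basis of $\ell^2$, and write $y=\sum y_\alpha b_\alpha$. Let $\lambda$ be a linear functional on $\ell^2$ with $\lambda(b_n)=-n$ for $n\in\mathbb N$. Choose positive $u\in F$ and $g\in F'$ with $\|g\|=g(u)=1$. Define
$$\Phi(y)=\lambda(y)u+\sum_\alpha|y_\alpha|\,z_\alpha .$$
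This map is sublinear and finite everywhere, so $(\mathrm R)_B$ holds and $v_B=0$.

If $\Phi(y)\le z$ and $y_\alpha\ne0$, then $z_\alpha$ lies in the ideal generated by $|z|+u$. So $\{\Phi\le z\}$ lies in the span of countably many $b_\alpha$. Since $\Phi$ is continuous on finite-dimensional subspaces, this level set is $\sigma$-compact.

For every $f\in\mathscr L(\ell^2,F)$,
$$g\big(\Phi(b_n)-f(b_n)\big)\le-n+1+\|f\|.$$
Hence $\Phi-f$ has no lower bound in $F$, and $w_B=-\infty$. ∎

**Example.** The unit vectors of $F=\ell^2(\mathfrak c)$ satisfy the hypothesis of Proposition 9. Being reflexive, $F$ is weakly $\mathscr K$-analytic. This refutes [15, Theorem 8(4)] in ZFC.

*Remark.* The level sets in Proposition 9 cannot be made closed, as the usual open mapping argument shows. Suppose $(\mathrm R)_B$ holds, $v_B\in F$, and $\Phi$ has closed level sets. Fix $(x_0,0)\in D(\Phi)$ and $m>\|x_0\|+\|\Phi(x_0,0)^+\|$. The convex set
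$$W=\{(x,y)\in D(\Phi):\|x\|+\|y\|+\|\Phi(x,y)^+\|\le m\}$$
has absorbing projection onto $Y$. By Baire's theorem and iteration, every sufficiently small $y$ equals $\sum_{i\ge1}2^{-i}y_i$ with $(x_i,y_i)\in W$. The points $2^{-n}(x_0,0)+\sum_{i=1}^n2^{-i}(x_i,y_i)$, and hence their limit, lie in the level set of
$$z=\Phi(x_0,0)^++\sum_{i\ge1}2^{-i}\Phi(x_i,y_i)^+.$$
As $\|z\|\le2m$, the map $f$ in (5) is continuous, and $(\mathrm P)_B$ is stable.

## 8. Separable Range Spaces

A *Luzin set* is an uncountable set of reals that meets every meager set in a countable set. A *Sierpiński set* is defined likewise with null sets. We write $\operatorname{cof}(\mathcal N)$ for the least size of a family of null sets that is cofinal under inclusion.

We use two classical facts [10, Sections 1.a, 1.b; 11, Chapter 2]. First, a separable order-complete Banach lattice has order continuous norm, so its order bounded disjoint sequences tend to zero. Second, if such a lattice is infinite-dimensional and the finite sums of disjoint positive elements of its unit ball are bounded in norm, then it is lattice isomorphic to $c_0$.

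**Theorem 10.** *Let $F$ be an infinite-dimensional separable order-complete Banach lattice.*

(a) *If there is a Luzin set of cardinality $\mathfrak c$, then $F$ fails the level set property.*

(b) *If there is a Sierpiński set of cardinality $\mathfrak c$, and $\mathfrak d<\mathfrak c$, then $F$ has the level set property if and only if it is lattice isomorphic to $c_0$.*

(c) *If $\operatorname{cof}(\mathcal N)<\kappa$, then $F$ has the level set property.*

*Proof.* First consider (a). The lattice $F$ contains a normalized disjoint sequence, so its unit ball is not order bounded. Order intervals are therefore closed and nowhere dense. As a perfect Polish space, $F$ has a dense $G_\delta$ subset homeomorphic to the irrationals. Transporting the irrational points of the Luzin set to it, we obtain the set required in Proposition 9.

Next consider (b). The Sierpiński set cannot be covered by $\mathfrak d$ null sets, so $\mathfrak d<\operatorname{cov}(\mathcal N)\le\kappa$. The set $X_\alpha$ of Section 4 lies in the principal ideal of $c_0$ generated by the vector equal to $1$ for $n<d_\alpha(1)$ and to $4^{-m}$ for $d_\alpha(m)\le n<d_\alpha(m+1)$. Hence $\operatorname{cf}(c_0)\le\mathfrak d$, and Proposition 8 applies if $F$ is lattice isomorphic to $c_0$.

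Otherwise, for every $n$ there are finitely many disjoint positive vectors $u_{n,i}$ in the unit ball with
$$M_n=\Big\|\sum_iu_{n,i}\Big\|\ge4^n.$$
Let $g_n$ be a positive functional of norm one taking the value $M_n$ at this sum. Choose independent random indices $i_n$, where $i_n=i$ has probability $g_n(u_{n,i})/M_n$. Let $\rho$ be the distribution of
$$X=\sum_n2^{-n}u_{n,i_n}.$$

Fix $z\ge0$, and put $A_n=\{i:u_{n,i}\le2^nz\}$. Disjointness gives $\sum_{i\in A_n}u_{n,i}\le2^nz$. Since $X\le z$ implies $i_n\in A_n$, we have for every $n$
$$\rho\{x:x\le z\}\le\frac{g_n(2^nz)}{M_n}\le2^{-n}\|z\|.$$
Thus $\rho$ vanishes on order intervals, and in particular on points. By [8, 17.41], $(F,\rho)$ is Borel isomorphic to the unit interval with Lebesgue measure. The Sierpiński set can therefore be transported to $F$, and Proposition 9 applies.

Finally, for (c) we use Bartoszyński's characterization of $\operatorname{cof}(\mathcal N)$ [1, Section 2.3]. There are $\operatorname{cof}(\mathcal N)$ sequences $(W_n)$ of sets $W_n\subseteq\mathbb N$ with $|W_n|\le2^n$ such that, for each $h\in\mathbb N^{\mathbb N}$, one of them satisfies $h(n)\in W_n$ for all large $n$. Including finite modifications, we may require this for all $n$.

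Let $(w_k)$ be dense in the unit ball of $F$. Each $x$ in that ball has the form $\sum_n4^{1-n}w_{h(n)}$. For the corresponding $(W_n)$,
$$|x|\le\sum_n4^{1-n}\sum_{k\in W_n}|w_k|,$$
and the series converges in norm. Hence $\operatorname{cf}(F)\le\operatorname{cof}(\mathcal N)<\kappa$, and Proposition 8 applies. ∎

*Remark.* Each of the three hypotheses is consistent with ZFC, if ZFC is consistent. That of (a) follows from the continuum hypothesis. That of (b) holds after adding $\aleph_2$ random reals to a model of GCH by a measure algebra [1]. That of (c) holds in the Silver model, where $\kappa=\aleph_2$ [6, Section 3] and the Sacks property gives $\operatorname{cof}(\mathcal N)=\aleph_1$. Its consistency also follows from [6, (3) and Corollary 4.7]. In particular, the level set property is independent of ZFC for each of $c_0$, $\ell^p$, and $L^p[0,1]$, $1\le p<\infty$.

## 9. Conclusion

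By Theorem 5, in no infinite-dimensional Banach space does the criterion [15, Theorem 5(3)] extend to a class of domains containing both the CS-closed sets and the convex $F_\sigma$ sets. For CS-closed data paired with $\sigma$-compact data, Proposition 6 and Theorem 7 separate Fenchel from Lagrange duality, although the programs themselves can be translated into one another.

We have not decided whether the subspace in Theorem 5 can be weakly $\sigma$-compact when $E=\ell^2$. Nor do we know whether $\ell^2$ has the level set property under Martin's axiom with $\mathfrak c>\aleph_1$.
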